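\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\bsum}{sum}

\title{\bf Optimal Backward Error Bounds for Lanczos and\\ Conjugate Gradients under Time-Varying Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverses and low-rank inverses of large symmetric matrices are applied by the Lanczos and conjugate gradient methods. Rounding, sketching and inexact preconditioning make these methods see a different matrix at every step. We prove that such a run is the image of an \emph{exact} run on a single larger matrix, whose distance from a direct sum of copies of the initial matrix is at most the length of the path that the matrices traverse. For $k$ Lanczos steps with noise of size $\eps$, the backward error is at most $(2k-1)\eps$. This is optimal, including the constant $2$. For unbiased noise the order is $\sqrt{k}\,\eps$, up to a logarithmic factor. In particular, the eigenvalue intervals in Greenbaum's 1989 theorem on finite-precision Lanczos can be given radius $O(k\eps)$, in place of a fractional power of $\eps$. A multiplicative version holds for preconditioned conjugate gradients. It shows that the $\sqrt{\kappa}$ iteration count survives relative preconditioner noise of order $\kappa^{-1/2}$, and unbiased noise of order $\kappa^{-1/4}$ up to a logarithm. We prove that both exponents are optimal. The results carry static perturbation bounds for low-rank inverses over to iterative computations.
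\end{abstract}

\section{Introduction}

The inverse of a large positive definite (PD) matrix $A\in\R^{n\times n}$ is rarely formed. One applies it with the preconditioned conjugate gradient method (PCG), and one reaches its best rank-$p$ approximation $A_p^{-1}$ with the Lanczos method. Both methods use matrix--vector products and short recurrences, and in practice the products are noisy.

Tran and Vishnoi \cite{TV} bound the change in $A_p^{-1}$ when $A$ is replaced by one fixed matrix $A+E$, and they apply the bound to PCG. They leave open iterative settings and time-varying noise. That is the usual situation inside a solver. Each product has its own rounding error, each sketch is drawn afresh, and an inner solve defines a new preconditioner every time it is called.

The distinction matters. Short recurrences produce orthogonal vectors only because the same symmetric matrix is used throughout. Very small changes between steps can destroy orthogonality, and even linear independence. The optimality properties behind the convergence theory are then unavailable. This leads to the question we study:
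\emph{Is a run with time-varying noise equivalent to an exact run with one static perturbation, and how large must that perturbation be?}

The classical answer is due to Greenbaum \cite{G89}, building on Paige \cite{P76,P80}. She showed that a slightly perturbed Lanczos run produces the same coefficients as an exact run on a larger matrix, whose eigenvalues lie in small intervals around those of $A$. This theorem is the standard explanation for the behavior of conjugate gradients in floating-point arithmetic. However, the proved radius involves a fractional power of the noise level $\eps$, as weak as $\eps^{1/4}$, together with polynomial factors. Experiments support a modest multiple of $\eps$ \cite{GS92}. See \cite{MS06} for a discussion of this discrepancy.

\smallskip\noindent
{\bf Our contributions.} We determine the size of the static perturbation.
\begin{itemize}
\item A $k$-step Lanczos run with arbitrary noise of size $\eps$ lifts to an exact run on a matrix within $(2k-1)\eps$ of $I\otimes A$. The starting vector is only padded with zeros. No smallness, gap or orthogonality assumption is needed, and a $2\times2$ example forces $(2-o(1))k\eps$. For unbiased noise, $k$ is replaced by $\sqrt{k}$ times a logarithmic factor (Theorem~\ref{thm:lanczos}).
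\item Greenbaum's theorem holds with radius $O(k\eps)\|A\|$ under the standard rounding estimates, and these estimates allow nothing better (Corollary~\ref{cor:fp}).
\item PCG with a changing matrix and a changing preconditioner lifts to exact PCG, with a relative backward error (Theorem~\ref{thm:pcg}).
\item The noise levels at which PCG loses its $\sqrt\kappa$ iteration count are $\kappa^{-1/2}$ for arbitrary noise and, up to a logarithm, $\kappa^{-1/4}$ for unbiased noise. Beyond the first level, halving the error can take $\eps^{-1}\exp(c\eps\sqrt\kappa)$ steps (Theorem~\ref{thm:threshold}).
\end{itemize}
Appendix~\ref{app:lowrank} combines these results with the bound of \cite{TV}, both for computing a low-rank inverse and for using it as a preconditioner.

\smallskip\noindent
{\bf Related work.}
Apart from \cite{G89}, the closest work is Paige's augmented stability theorem \cite{P09,P10}. It identifies the computed tridiagonal matrix $T_k$ with the output of an exact run on a small perturbation of $T_k\oplus A$. The perturbation is linear in $\eps$, but the enlarged matrix contains $T_k$ itself, so its spectrum need not be close to that of $A$. Our lift can be viewed as repeating Paige's augmentation until that block disappears. We also recall a recent simplified treatment of Greenbaum's theorem by T.~Chen that leaves polynomial factors in $k$ unspecified. We could not consult it, and our claim of novelty for Lanczos concerns the sharp bounds. Forward error bounds based on polynomial approximation over a whole interval appear in \cite{DGK,MMS}. Chen and Trogdon \cite{CT} prove stability for regular spectral distributions.

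Inexact preconditioning is analyzed for the Chebyshev iteration, whose coefficients are fixed in advance, in \cite{GO}, and for variants of conjugate gradients in \cite{GY,Notay}. Knyazev and Lashuk \cite{KL} show that a freely varying preconditioner can reduce flexible conjugate gradients to the rate of steepest descent. With full orthogonalization, inexact products can be absorbed into one static perturbation directly \cite{SS}. That argument needs an orthonormal basis, which short recurrences do not supply.

The matrix polynomials we use are classical Blaschke--Potapov products, familiar from the theory of filter banks \cite{Vai}. Identity \eqref{eq:refactor} below is a refactorization in the spirit of Moser and Veselov \cite{MV}. The lower bounds for PCG use exponential weights as in Combes and Thomas \cite{CoT}.

\section{Theoretical results}\label{sec:results}

\noindent{\bf Setup.}
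Matrices are real, $n\ge2$, and $\|\cdot\|$ is the Euclidean or spectral norm. Write $\|x\|_A^2=x^\top Ax$. A vector in $\R^{n(k+1)}$ consists of $k+1$ blocks in $\R^n$, and $\bsum(\cdot)$ denotes the sum of its blocks. The matrix $I\otimes A$ is the direct sum of $k+1$ copies of $A$.

Let $A_0,\dots,A_{k-1}$ be symmetric. Each may depend on the run so far. Starting from a unit vector $q_0$, with $\beta_{-1}=0$ and $q_{-1}=0$, the Lanczos method computes
\[
w=A_jq_j-\beta_{j-1}q_{j-1},\qquad \alpha_j=q_j^\top w,\qquad
\beta_j=\|w-\alpha_jq_j\|,\qquad q_{j+1}=(w-\alpha_jq_j)/\beta_j .
\]
If $\beta_j=0$, a unit vector $q_{j+1}\perp q_j$ is chosen by a fixed rule. Thus
\begin{equation}\label{eq:rec}
A_jq_j=\beta_{j-1}q_{j-1}+\alpha_jq_j+\beta_jq_{j+1}\qquad(0\le j<k).
\end{equation}
Let $T_k$ be the symmetric tridiagonal matrix with diagonal $\alpha_0,\dots,\alpha_{k-1}$ and off-diagonal $\beta_0,\dots,\beta_{k-2}$. This model covers every inexact product $Aq_j+e$. Indeed, a multiple of a reflection is a symmetric matrix $E$ with $Eq_j=e$ and $\|E\|=\|e\|$. We call random noise \emph{unbiased} if its conditional mean, given the earlier steps, is zero.

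\smallskip\noindent{\bf Goal.}
A \emph{static model} of the run is a symmetric matrix $\hA$ of order $n(k+1)$, together with orthonormal vectors $v_0,\dots,v_k$, such that
\[
\hA v_j=\beta_{j-1}v_{j-1}+\alpha_jv_j+\beta_jv_{j+1}\quad(j<k),\qquad
v_0=(q_0,0,\dots,0),\qquad \bsum(v_j)=q_j\quad(j\le k).
\]
So exact Lanczos on $\hA$ reproduces all the coefficients, and adding blocks recovers the vectors. We want $\hA$ to be close to $I\otimes A$.

\begin{theorem}[\bf Optimal backward error for Lanczos]\label{thm:lanczos}
\leavevmode
\begin{enumerate}
\item[(a)] Every run has a static model with
\[
\|\hA-I\otimes A_0\|\le\sum_{j=1}^{k-1}\|A_j-A_{j-1}\|.
\]
In particular, if $\|A_j-A\|\le\eps$ for all $j$, then $\|\hA-I\otimes A\|\le(2k-1)\eps$.
\item[(b)] Suppose that the noise $A_j-A$ has norm at most $\eps$ and is unbiased. For $0<\xi<1$, with probability at least $1-\xi$ there is a static model with
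\[
\|\hA-I\otimes A\|\le\eps\sqrt{32k\log\bigl(2n(k+1)/\xi\bigr)}.
\]
\item[(c)] There is a $2\times2$ matrix $A$ with spectrum $\{-1,1\}$ such that, for all $k\ge2$ and $\eps>0$, some run with $\|A_j-A\|\le\eps$ has
\[
\lambda_{\max}(T_k)\ge1+(2k-4\sqrt k-2)\eps .
\]
Some run with unbiased noise of that size has $\lambda_{\max}(T_k)\ge1+c\sqrt k\,\eps$ with probability at least $c$, where $c>0$ is absolute.
\end{enumerate}
\end{theorem}

Any symmetric matrix on which exact Lanczos produces $T_k$ has an eigenvalue at least $\lambda_{\max}(T_k)$. Part (c) therefore applies to models of every dimension and with every starting vector.

\smallskip\noindent{\bf Floating-point arithmetic.}
Rounding also affects inner products and normalizations. Paige \cite{P76} showed that the computed vectors $\tilde q_j$ and coefficients satisfy
\begin{equation}\label{eq:paige}
\begin{gathered}
\|A\tilde q_j-\beta_{j-1}\tilde q_{j-1}-\alpha_j\tilde q_j-\beta_j\tilde q_{j+1}\|\le\eps\|A\|,\qquad
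|\beta_j\tilde q_j^\top\tilde q_{j+1}|\le\eps\|A\|,\\
\bigl|\|\tilde q_j\|-1\bigr|\le\eps,\qquad |\alpha_j|,|\beta_j|\le2\|A\|,
\end{gathered}
\end{equation}
as long as $k\eps$ is below a small constant. Here $\eps$ is the unit roundoff times $O(n+m\|\,|A|\,\|/\|A\|)$, and $m$ is the largest number of nonzero entries in a row.

\begin{corollary}[\bf Sharp form of Greenbaum's theorem]\label{cor:fp}
If \eqref{eq:paige} holds with $\eps\le1/6$, then the computed coefficients and the vectors $q_j=\tilde q_j/\|\tilde q_j\|$ have a static model with
$\|\hA-I\otimes A\|\le28k\eps\|A\|$.
\end{corollary}

The run in Theorem~\ref{thm:lanczos}(c) satisfies \eqref{eq:paige} when $k\eps\le1$. So the order $k\eps$ is the best that follows from \eqref{eq:paige}.

\smallskip\noindent{\bf Comparison to the classical bounds.}
Put $\eta=\|\hA-I\otimes A\|$. By Weyl's inequality, $\spec\hA\subset\spec A+[-\eta,\eta]$. Every eigenvalue of $T_k$ lies in $[\lambda_{\min}(A)-\eta,\lambda_{\max}(A)+\eta]$, whereas the margin in \cite{P80} grows like $k^{5/2}\eps$. If $T_ky=\mu y$ and $\|y\|=1$, the residual bound for $\hA$ gives
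\[
\operatorname{dist}(\mu,\spec A)\le\beta_{k-1}|e_k^\top y|+\eta .
\]
These statements remain valid after orthogonality has been lost completely, and for $k>n$.

\smallskip\noindent{\bf Conjugate gradients.}
Let $A_j$ and $M_j$ be PD, where $M_j$ is the approximate inverse used as preconditioner. Starting from $x_0=0$, $r_0=b$ and $p_0=M_0b$, standard PCG computes
\begin{equation}\label{eq:pcg}
\begin{gathered}
\rho_j=r_j^\top M_jr_j,\qquad p_j=M_jr_j+\frac{\rho_j}{\rho_{j-1}}p_{j-1}\ \ (j\ge1),\qquad
\gamma_j=\frac{\rho_j}{p_j^\top A_jp_j},\\
x_{j+1}=x_j+\gamma_jp_j,\qquad r_{j+1}=r_j-\gamma_jA_jp_j .
\end{gathered}
\end{equation}
It stops if $r_j=0$. We measure changes by the Thompson distance $d(X,Y)$, the least $t\ge0$ with $e^{-t}Y\preceq X\preceq e^tY$. Put
\[
L_A=\sum_{j=1}^{k-1}d(A_j,A_{j-1}),\qquad L_M=\sum_{j=1}^{k-1}d(M_j,M_{j-1}),\qquad L=L_A+L_M .
\]

\begin{theorem}[\bf Relative backward error for PCG]\label{thm:pcg}
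Suppose $r_0,\dots,r_{k-1}\ne0$. There are PD matrices $\hA,\hM$ of order $n(k+1)$ with
\[
d(\hA,I\otimes A_0)\le L_A,\qquad d(\hM,I\otimes M_0)\le L_M
\]
and the following property. Exact PCG with matrix $\hA$, preconditioner $\hM$ and right-hand side $(b,0,\dots,0)$ has the same coefficients $\rho_j,\gamma_j$ for $j<k$. Its iterates and residuals have block sums $x_j$ and $r_j$ for $j\le k$. Moreover, with $\Lambda=\bigcup_{\lambda\in\spec(M_0A_0)}[e^{-L}\lambda,e^L\lambda]$,
\begin{equation}\label{eq:minmax}
\|r_k\|_{A_{k-1}^{-1}}\le e^{L_A/2}\,\|b\|_{A_0^{-1}}\min_{\deg P\le k,\ P(0)=1}\ \max_{\lambda\in\Lambda}|P(\lambda)| .
\end{equation}
\end{theorem}

This is the usual polynomial bound, with each eigenvalue widened to a relative interval. It therefore retains the benefit of clusters and isolated eigenvalues.

\smallskip\noindent{\bf How much noise can PCG tolerate?}
Now let $A_j=A$, so that $r_k=b-Ax_k$. Let $x_*=A^{-1}b$ and $\mathrm{err}_k=\|x_k-x_*\|_A/\|x_*\|_A$. Fix a PD matrix $M$ with $\lambda_{\max}(MA)/\lambda_{\min}(MA)\le\kappa$. We say that the preconditioners have \emph{noise level $\eps$} if $(1-\eps)M\preceq M_j\preceq(1+\eps)M$ for all $j$. By the reflection argument above, this includes every inner solve that returns $Mr_j$ with relative error at most $\eps$ in the $M^{-1}$-norm.

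\begin{theorem}[\bf Noise thresholds]\label{thm:threshold}
Let $\theta,\xi\in(0,1)$ and $k=\lceil\sqrt\kappa\log(2/\theta)\rceil$.
\begin{enumerate}
\item[(a)] If $\eps\le1/(4k)$, then $\mathrm{err}_k\le\theta$.
\item[(b)] If $M_j-M$ is unbiased and $\eps\le\frac1{100}\bigl(k\log(2nk/\xi)\bigr)^{-1/2}$, then $\mathrm{err}_k\le\theta$ with probability at least $1-\xi$.
\end{enumerate}
Conversely, there are absolute constants $c,C>0$ such that the following hold for all $\kappa\ge C$ and $0<\eps\le1/2$, with $M=I$.
\begin{enumerate}
\item[(c)] If $\eps\ge C/\sqrt\kappa$, there are $A$, $b$ and noise of level $\eps$ with $\mathrm{err}_j\ge1/2$ for all $j\le\eps^{-1}\exp(c\eps\sqrt\kappa)$.
\item[(d)] There are $A$, $b$ and unbiased noise of level $\eps$ with $\mathrm{err}_j\ge1/2$ for all $j\le c\eps^2\kappa$, for every realization.
\end{enumerate}
\end{theorem}

The iteration counts in (c) and (d) exceed every constant multiple of $\sqrt\kappa$ once $\eps\kappa^{1/2}\to\infty$ and $\eps\kappa^{1/4}\to\infty$, respectively. So the exponents in (a) and (b) are optimal.

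\section{Proof overview}\label{sec:overview}

The proof has three steps. We first lift the computed vectors to a space where they are exactly orthogonal. We then define the static matrix by its quadratic form. Finally, we bound that form by telescoping.

\smallskip\noindent{\bf Step 1: Lifting vectors to polynomials.}
Identify $\R^{n(k+1)}$ with the space of polynomials $f(\zeta)=\sum_{m=0}^kf_m\zeta^m$ with $f_m\in\R^n$. Then $\bsum(f)=f(1)$, and a vector padded with zeros is a constant polynomial. For vector or scalar polynomials, write
\[
\ip fg=\sum_mf_m^\top g_m,\qquad S[f]=\sum_mf_m^\top Sf_m,\qquad \partial f=\frac{f-f(0)}\zeta .
\]
Given vectors with $y_j^\top x_j=1$ for $0\le j<k$, define
\[
B_j=I+(\zeta-1)x_jy_j^\top,\qquad \Theta_j=B_0\cdots B_{j-1},\qquad \Theta_j^\sharp=B_0^\top\cdots B_{j-1}^\top .
\]
The factor $B_j$ moves the $x_j$-component of each block into the next block. The lift of $x_j$ is $\Theta_jx_j$. It has degree at most $j$ and equals $x_j$ at $\zeta=1$. To expand a polynomial $f$ in these lifts, put
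\[
K_j=I+x_jy_j^\top(\partial-I),\qquad f^{(0)}=f,\qquad f^{(j+1)}=K_jf^{(j)},\qquad c_j=y_j^\top f^{(j)}(0).
\]
All of these are linear in $f$, and $K_j$ does not raise degrees.

\begin{lemma}[\bf Division]\label{lem:div}
Let $0\le j\le k$ and $x,y\in\R^n$.
\begin{enumerate}
\item[(a)] For every $f$, we have $y^\top f^{(j)}(0)=\ip{\Theta_j^\sharp y}f$.
\item[(b)] If $f=\Theta_jx$, then $c_i=0$ for $i<j$, and $f^{(j)}=x$. If also $j<k$ and $x=x_j$, then $c_j=1$ and $f^{(j+1)}=0$.
\item[(c)] If $j<k$, $S$ is symmetric and $Sx_j=\sigma y_j$, then $S[f^{(j)}]=\sigma c_j^2+S[f^{(j+1)}]$.
\end{enumerate}
\end{lemma}

\smallskip\noindent{\bf Step 2: Defining the static matrix.}
For a sequence of matrices $S_j$, the static matrix will have the quadratic form
\[
S_0[f]+\sum_{j=1}^k(S_j-S_{j-1})[f^{(j)}].
\]
The change made at step $j$ thus acts only on the remainder $f^{(j)}$. That remainder vanishes for all earlier lifts, so the relations already obtained are preserved. Sections~\ref{sec:lanczos} and~\ref{sec:pcg} verify that the lifts obey the exact recurrences.

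\smallskip\noindent{\bf Step 3: Bounding the perturbation.}
For Lanczos, the maps $f\mapsto f^{(j)}$ are contractions, so each change costs at most its norm. For PCG, each change costs at most its Thompson distance. With unbiased noise the costs form a matrix martingale, exactly for Lanczos and up to second-order terms for PCG.

\begin{proof}[Proof of Lemma~\ref{lem:div}]
Let $\pi=x_jy_j^\top$, so that $\pi^2=\pi$, $B_j=(I-\pi)+\zeta\pi$ and $K_j=(I-\pi)+\pi\partial$.

The map $\partial$ is adjoint to multiplication by $\zeta$. Hence $K_j$ is adjoint to multiplication by $B_j^\top$, which gives (a).

For every polynomial $g$ we have $K_j(B_jg)=g$ and $y_j^\top(B_jg)(0)=0$. Also $K_jx_j=0$. These facts give (b).

In (c), we have $x_j^\top S(I-\pi)=0$ and $x_j^\top Sx_j=\sigma$. Therefore $S[g]=\sigma\|y_j^\top g\|^2+S[(I-\pi)g]$. The map $K_j$ leaves $(I-\pi)g$ unchanged and replaces $y_j^\top g$ by $\partial(y_j^\top g)$. This lowers the form by $\sigma(y_j^\top g(0))^2$.
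\end{proof}

\section{Static models for the Lanczos method}\label{sec:lanczos}

To cover rounding errors, we do not assume that consecutive vectors are orthogonal.

\begin{lemma}\label{lem:model}
Let unit vectors $q_0,\dots,q_k$ satisfy \eqref{eq:rec}, and let $A_k$ be any symmetric matrix. Put $g_j=\beta_jq_j^\top q_{j+1}$ and $g_{-1}=0$. Use the construction of Section~\ref{sec:overview} with $x_j=y_j=q_j$. Then $\|f^{(j)}\|\le\|f\|$ for all $j$. The vectors $v_j=\Theta_jq_j$ and the symmetric matrix defined by
\begin{equation}\label{eq:form}
f^\top\hA f=A_0[f]+\sum_{j=1}^k(A_j-A_{j-1})[f^{(j)}]-\sum_{j=0}^{k-1}(g_j-g_{j-1})\|f^{(j)}-f^{(j+1)}\|^2
\end{equation}
form a static model.
\end{lemma}

\begin{proof}
The norm bound is Lemma~\ref{lem:div}(c) with $S=I$. For $0\le j\le k$, introduce the scalar polynomials
\[
a_j=q_j^\top f^{(j)},\qquad d_j=a_j-\partial a_j ,
\]
and write $c_j=a_j(0)$, also for $j=k$. Since $\Theta_j^\sharp=\Theta_j$, Lemma~\ref{lem:div}(a) gives $c_j=\ip{v_j}f$. Part (b) then shows that the $v_j$ are orthonormal. Clearly $v_0=q_0$ and $v_j(1)=q_j$.

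For $j<k$ we have $f^{(j)}-f^{(j+1)}=q_jd_j$ and $q_j^\top f^{(j+1)}=\partial a_j$. With $h=f^{(j)}+f^{(j+1)}$ and $a_{-1}=0$, it follows that
\[
q_j^\top h=a_j+\partial a_j,\qquad
q_{j-1}^\top h=2\partial a_{j-1}-(q_{j-1}^\top q_j)d_j,\qquad
q_{j+1}^\top h=2a_{j+1}+(q_{j+1}^\top q_j)d_j .
\]
Scalar polynomials satisfy $\ip a{a'}-\ip{\partial a}{\partial a'}=a(0)a'(0)$. Using this and \eqref{eq:rec}, we obtain
\begin{align*}
A_j[f^{(j)}]-A_j[f^{(j+1)}]&=\ip{d_j}{(A_jq_j)^\top h}\\
&=\alpha_jc_j^2+2\beta_{j-1}\ip{d_j}{\partial a_{j-1}}+2\beta_j\ip{d_j}{a_{j+1}}+(g_j-g_{j-1})\|d_j\|^2 .
\end{align*}
Sum over $j<k$. For $j\le k-2$, the coefficient of $2\beta_j$ is
\[
\ip{d_j}{a_{j+1}}+\ip{d_{j+1}}{\partial a_j}=\ip{a_j}{a_{j+1}}-\ip{\partial a_j}{\partial a_{j+1}}=c_jc_{j+1}.
\]
With $c=(c_0,\dots,c_{k-1})$, the definition \eqref{eq:form} therefore becomes
\begin{equation}\label{eq:form2}
f^\top\hA f=c^\top T_kc+2\beta_{k-1}\ip{d_{k-1}}{a_k}+A_k[f^{(k)}].
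\end{equation}
For the polynomial $v_i$ with $i<k$, Lemma~\ref{lem:div}(b) shows that $f^{(k)}$ and $a_k$ vanish. It also shows that $d_{k-1}$ is the constant $1$ if $i=k-1$, and is $0$ otherwise. Polarizing \eqref{eq:form2} gives, for every $f$,
\[
v_i^\top\hA f=\beta_{i-1}c_{i-1}+\alpha_ic_i+\beta_ic_{i+1}
=\ip{\beta_{i-1}v_{i-1}+\alpha_iv_i+\beta_iv_{i+1}}f .
\]
This is the required recurrence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lanczos}]
Here $g_j=0$. For (a), take $A_k=A_{k-1}$ in \eqref{eq:form} and use $\|f^{(j)}\|\le\|f\|$.

For (b), take $A_k=A$ and put $E_j=A_j-A$. Rearranging \eqref{eq:form} gives $\hA-I\otimes A=\sum_{j<k}X_j$, where
\[
f^\top X_jf=E_j[f^{(j)}]-E_j[f^{(j+1)}].
\]
The maps $f\mapsto f^{(j)}$ and $f\mapsto f^{(j+1)}$ depend only on $q_0,\dots,q_j$. These vectors are determined before $E_j$ is drawn. So the $X_j$ are martingale differences with $\|X_j\|\le2\eps$, and Theorem~\ref{thm:azuma} gives (b).

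Part (c) is proved in Appendix~\ref{app:example}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fp}]
We have $\|q_j-\tilde q_j\|\le\eps$. After normalization, the residual in \eqref{eq:paige} thus has norm at most $8\eps\|A\|$. Hence \eqref{eq:rec} holds for symmetric matrices $A_j$ with $\|A_j-A\|\le8\eps\|A\|$. Also $|g_j|\le\eps\|A\|/(1-\eps)^2\le\frac32\eps\|A\|$. Take $A_k=A_{k-1}$. Since $\|f^{(j)}-f^{(j+1)}\|^2\le4\|f\|^2$, formula \eqref{eq:form} gives $\|\hA-I\otimes A\|\le(16+12)k\eps\|A\|$.
\end{proof}

\section{Extension to preconditioned conjugate gradients}\label{sec:pcg}

We lift the matrix and the preconditioner separately, by the next lemma, and then show that the two lifts are compatible.

\begin{lemma}\label{lem:metric}
In the setting of Lemma~\ref{lem:div}, let $S_0,\dots,S_k$ be PD, with $S_jx_j=\sigma_jy_j$ for $j<k$. Define a symmetric matrix by
$f^\top\hS f=\sum_{j<k}\sigma_jc_j^2+S_k[f^{(k)}]$.
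Then $\hS$ is PD and $d(\hS,I\otimes S_0)\le\sum_{j=1}^kd(S_j,S_{j-1})$. For $j<k$ and $x\in\R^n$,
\[
\hS\,\Theta_jx_j=\sigma_j\Theta_j^\sharp y_j,\qquad \|\Theta_jx_j\|_{\hS}^2=\sigma_j,\qquad
\hS\,\Theta_kx=\Theta_k^\sharp S_kx,\qquad \|\Theta_kx\|_{\hS}=\|x\|_{S_k}.
\]
\end{lemma}

\begin{proof}
Note that $\sigma_j=x_j^\top S_jx_j>0$. Let $\mathcal Q_j=\sum_{i<j}\sigma_ic_i^2+S_j[f^{(j)}]$. By Lemma~\ref{lem:div}(c),
\[
\mathcal Q_j=\sum_{i\le j}\sigma_ic_i^2+S_j[f^{(j+1)}].
\]
Hence $e^{-t}\mathcal Q_j\le\mathcal Q_{j+1}\le e^t\mathcal Q_j$ with $t=d(S_{j+1},S_j)$. Since $\mathcal Q_0=S_0[f]$ and $\mathcal Q_k=f^\top\hS f$, the first claim follows. The four identities follow from Lemma~\ref{lem:div}(a),(b) by polarization.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pcg}]
Put $s_j=p_j/\rho_j$ and $s_{-1}=0$. Then \eqref{eq:pcg} takes the form
\begin{equation}\label{eq:sym}
s_j=s_{j-1}+u_j,\quad u_j=\frac{M_jr_j}{r_j^\top M_jr_j};\qquad
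r_{j+1}=r_j-t_j,\quad t_j=\frac{A_js_j}{s_j^\top A_js_j}.
\end{equation}
Since $r_j^\top u_j=t_j^\top s_j=1$, induction gives
\begin{equation}\label{eq:local}
r_j^\top s_j=1,\qquad r_{j+1}^\top s_j=0 .
\end{equation}
In particular $s_j\ne0$, so the recurrence is well defined.

Apply Lemma~\ref{lem:metric} to the pairs $(s_j,t_j)$ and the matrices $A_j$, with $A_k=A_{k-1}$. This gives $\hA$, factors $B_j=I+(\zeta-1)s_jt_j^\top$, and products $\Theta_j,\Theta_j^\sharp$. Apply it also to the pairs $(r_j,u_j)$ and the matrices $M_j$, with $M_k=M_{k-1}$. This gives $\hM$, factors $C_j=I+(\zeta-1)r_ju_j^\top$, and products that we call $\Psi_j,\Psi_j^\sharp$. The distance bounds follow from the lemma. Define
\[
\hat s_j=\Theta_js_j,\qquad \hat t_j=\Theta_j^\sharp t_j,\qquad \hat r_j=\Psi_jr_j,\qquad \hat u_j=\Psi_j^\sharp u_j .
\]
For $j<k$ the lemma gives
\begin{equation}\label{eq:hat}
\hat r_j^\top\hM\hat r_j=\rho_j,\qquad \hat s_j^\top\hA\hat s_j=s_j^\top A_js_j,\qquad
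\hat u_j=\frac{\hM\hat r_j}{\hat r_j^\top\hM\hat r_j},\qquad
\hat t_j=\frac{\hA\hat s_j}{\hat s_j^\top\hA\hat s_j}.
\end{equation}
It remains to verify the two additive recurrences in \eqref{eq:sym} for the lifts.

Let $\mu=\zeta^{-1}-1$ and $G_j=I+\mu s_{j-1}r_j^\top$. We have $B_j^{-1}=I+\mu s_jt_j^\top$ and $(C_j^\top)^{-1}=I+\mu u_jr_j^\top$. By \eqref{eq:local},
\begin{equation}\label{eq:refactor}
(C_j^\top)^{-1}G_j=I+\mu s_jr_j^\top=G_{j+1}B_j^{-1}.
\end{equation}
Thus $G_jB_j=C_j^\top G_{j+1}$. Since $G_0=I$, we obtain $\Theta_j=\Psi_j^\sharp G_j$ for all $j\le k$. Consequently, for $1\le j<k$,
\[
\hat s_j=\Psi_j^\sharp(u_j+\zeta^{-1}s_{j-1}),\qquad
\zeta\hat s_{j-1}=\Theta_js_{j-1}=\Psi_j^\sharp s_{j-1}.
\]
So $\hat s_j=\hat s_{j-1}+\hat u_j$. Also $\hat s_0=\hat u_0$.

The map $X(\zeta)\mapsto(X(1/\zeta)^{-1})^\top$ preserves products and their order. It sends $B_j$ to $B_j^\top$ and $C_j^\top$ to $C_j$. Applied to $\Theta_j=\Psi_j^\sharp G_j$, it gives
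\[
\Theta_j^\sharp=\Psi_j\bigl(I-(\zeta-1)r_js_{j-1}^\top\bigr),\qquad\text{and hence}\qquad \hat r_j=\Theta_j^\sharp r_j\quad(j\le k).
\]
By \eqref{eq:local}, $B_j^\top r_{j+1}=r_{j+1}$. Therefore $\hat r_{j+1}=\Theta_j^\sharp r_{j+1}=\hat r_j-\hat t_j$.

Together with \eqref{eq:hat}, this shows that the lifts are the exact PCG run for $(\hA,\hM)$, started at the constant polynomial $b$. Its coefficients are $\rho_j$ and $\gamma_j$. Evaluation at $\zeta=1$ recovers $s_j$ and $r_j$, and hence $x_j$.

Finally, the last two identities of Lemma~\ref{lem:metric}, with $x=A_k^{-1}r_k$, give $\|\hat r_k\|_{\hA^{-1}}=\|r_k\|_{A_k^{-1}}$. Also $\|\hat r_0\|_{\hA^{-1}}\le e^{L_A/2}\|b\|_{A_0^{-1}}$. The min--max principle for the quotient $f^\top\hA f/f^\top\hM^{-1}f$ shows that $\spec(\hM\hA)\subset\Lambda$. Now \eqref{eq:minmax} follows from Theorem~\ref{thm:cg}.
\end{proof}

The choice $M_k=M_{k-1}$ was used only in the distance bound. Every PD choice of $M_k$ yields an exact run.

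\section{Noise threshold estimates}\label{sec:threshold}

We now prove Theorem~\ref{thm:threshold}. After a change of variables we may take $M=I$.

\subsection{Upper bounds}

If PCG stops before step $k$, its error is zero. Otherwise we use Section~\ref{sec:pcg}. There $\hA=I\otimes A$, and the exact run has relative error $\mathrm{err}_k$. Suppose that $\hM$ has condition number at most $4$. Then Theorem~\ref{thm:cg} gives $\mathrm{err}_k\le2e^{-k/\sqrt\kappa}\le\theta$. So it suffices to prove this condition number bound.

\paragraph{Proof of (a).}
Let $t=\log\frac{1+\eps}{1-\eps}$, so that $t\le\frac83\eps$. Then $L_M\le(k-1)t$, and $M_0$ has condition number at most $e^t$. The condition number of $\hM$ is therefore at most $e^{(2k-1)t}\le e^{4/3}<4$. \qed

\paragraph{Proof of (b).}
Take $M_k=I$ and put $E_j=M_j-I$. Use the division of Section~\ref{sec:overview} for the pairs $(r_j,u_j)$, and define
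\[
f^\top\hM_jf=\sum_{i<j}\rho_ic_i^2+\|f^{(j)}\|^2 .
\]
Then $\hM_0=I$ and $\hM_k=\hM$. Lemma~\ref{lem:div}(c), with $S=M_j$, gives
\[
f^\top(\hM_{j+1}-\hM_j)f=E_j[f^{(j)}]-E_j[K_jf^{(j)}].
\]
The matrix $\hM_j$ and the map $f\mapsto f^{(j)}$ are determined before $E_j$ is drawn, but $K_j$ is not. Let $K_j^0$ be the contraction obtained from $K_j$ by replacing $u_j$ with $r_j/\|r_j\|^2$. The hypothesis implies $\eps\le1/10$. Hence
\[
\|K_j-K_j^0\|\le2\|r_j\|\,\Bigl\|u_j-\frac{r_j}{\|r_j\|^2}\Bigr\|\le\frac{2\eps}{1-\eps},
\qquad\text{so}\qquad
\bigl|E_j[K_jg]-E_j[K_j^0g]\bigr|\le5\eps^2\|g\|^2 .
\]
If the run has not stopped and $\hM_j\preceq2I$, define $X_j$ by
\[
f^\top X_jf=E_j[f^{(j)}]-E_j[K_j^0f^{(j)}].
\]
Otherwise put $X_j=0$. In the first case $\|f^{(j)}\|^2\le2\|f\|^2$, and so
\[
\|X_j\|\le4\eps,\qquad \|\hM_{j+1}-\hM_j-X_j\|\le10\eps^2 .
\]
The $X_j$ are martingale differences. By Theorem~\ref{thm:azuma} and a union bound, all their partial sums have norm at most $1/6$, except with probability at most
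\[
2nk(k+1)\exp\Bigl(-\frac1{4608\,k\eps^2}\Bigr)\le\xi .
\]
Outside this event, if the run has not stopped, induction on $j$ gives $\|\hM_j-I\|\le\frac16+10k\eps^2\le\frac13$. Thus $\hM$ has condition number at most $2$. \qed

\subsection{Lower bounds}

The examples consist of a path Laplacian and an auxiliary block. To reduce the error, PCG must carry the residual along the path. Noise in the auxiliary block shortens the steps and slows this motion.

Let $m=\lfloor\sqrt\kappa/2\rfloor\ge8$. On $\R^m\oplus\R^N$ put
\[
D=D_0\oplus I,\qquad (D_0x)_i=x_i-x_{i+1}\quad(x_{m+1}=0),\qquad A=D^\top D,\qquad b=e_1\oplus a,
\]
where $a$ is a unit vector. Since $\|D\|\le2$ and $\|D^{-1}\|\le m$, the condition number of $A$ is at most $\kappa$. In the notation of \eqref{eq:sym}, write
\[
R_j=\|r_j\|,\qquad H_j=\|Ds_j\|,\qquad \omega_j=H_j^2R_jR_{j+1},\qquad \tau_k=\sum_{j<k}\omega_j^{-1/2}.
\]
At step $j$ we choose a unit vector $z_j$ in the auxiliary block with $z_j\perp r_j$. We use the preconditioner $M_j=I+\eps(z_jr_j^\top+r_jz_j^\top)/R_j$. It has noise level $\eps$, and
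\begin{equation}\label{eq:noisy}
s_j=s_{j-1}+\frac{r_j}{R_j^2}+\frac{\eps z_j}{R_j},\qquad r_{j+1}=r_j-\frac{As_j}{H_j^2}.
\end{equation}
In the rest of this section, $k$ is an arbitrary step number.

\begin{lemma}[\bf Propagation]\label{lem:prop}
If $r_0,\dots,r_k\ne0$ and $2^{1-m/2}e^{12\tau_k}\sqrt{k(m+1)}\le\frac14$, then $\mathrm{err}_k\ge\frac12$.
\end{lemma}

\begin{proof}
Let $W=\operatorname{diag}(1,2,\dots,2^{m-1})\oplus0$. Both $\|WDx\|$ and $\|WD^\top x\|$ are at most $3\|Wx\|$. Put
\[
U_j=\|Wr_j\|/R_j,\qquad V_j=\|WDs_j\|/H_j,\qquad V_{-1}=0 .
\]
From \eqref{eq:noisy} we get $H_{j-1}\le H_j+3/R_j$ and $|R_j-R_{j+1}|\le2/H_j$. Apply $WD$ and $W$ to the two recurrences in \eqref{eq:noisy}. Since $WDz_j=0$,
\[
V_j\le\max\{V_{j-1},U_j\}\Bigl(1+\frac6{H_jR_j}\Bigr),\qquad
U_{j+1}\le\max\{U_j,V_j\}\Bigl(1+\frac6{H_jR_{j+1}}\Bigr).
\]
The numbers $H_jR_j$ and $H_jR_{j+1}$ differ by at most $2$, and their product is $\omega_j$. Since $\log(1+6/x)\le6/\sqrt{x(x+6)}$, each factor above is at most $\exp(6\omega_j^{-1/2})$. As $U_0\le1$, we conclude that $V_j\le e^{12\tau_k}$ for $j<k$.

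Let $y_j=(D^\top)^{-1}r_j$, so that $\|y_j\|=\|x_j-x_*\|_A$. We have $y_0=(1,\dots,1)\oplus a$ and $y_{j+1}=y_j-Ds_j/H_j^2$. By \eqref{eq:local}, $y_{j+1}\perp Ds_j$. Hence $\sum_{j<k}H_j^{-2}\le\|y_0\|^2=m+1$. For $m/2<i\le m$, the Cauchy--Schwarz inequality gives
\[
|(y_k)_i-1|\le2^{1-i}\sum_{j<k}\frac{V_j}{H_j}\le2^{1-m/2}e^{12\tau_k}\sqrt{k(m+1)}\le\frac14 .
\]
Therefore $\|y_k\|^2\ge9m/32\ge(m+1)/4$.
\end{proof}

\paragraph{Proof of (c).}
Take $N=2$. A prime denotes the auxiliary component, and $\wedge$ denotes the determinant in $\R^2$. Choose $z_j\perp r_j'$ with $z_j\wedge r_j'=\|r_j'\|$. Put
\[
J_j=s_j'\wedge r_j',\qquad J_{-1}=0,\qquad \varphi_j=\|r_j'\|/R_j\le1 .
\]
Since $r_{j+1}'=r_j'-s_j'/H_j^2$, equation \eqref{eq:noisy} gives
\[
J_j=s_j'\wedge r_{j+1}'=H_j^2\,(r_j'\wedge r_{j+1}'),\qquad J_j=J_{j-1}+\eps\varphi_j .
\]
Thus $J_j\ge J_0=\eps/\sqrt2$, and no residual vanishes. The three expressions for $J_j$, together with $\|s_j'\|\le H_j$, show that both $J_j$ and $J_j^2$ are at most $\omega_j\varphi_j\varphi_{j+1}$. Also $J_{j+1}\le J_j+\eps\le(1+\sqrt2)J_j$. Hence
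\[
\omega_j^{-1/2}\le\frac{\varphi_j+\varphi_{j+1}}{\sqrt{2(J_j+J_j^2)}}
=\frac{J_{j+1}-J_{j-1}}{\eps\sqrt{2(J_j+J_j^2)}}
\le\frac2\eps\int_{J_{j-1}}^{J_{j+1}}\frac{dt}{\sqrt{t+t^2}} .
\]
The integral from $0$ to $x$ is at most $\log(4+4x)$, and $J_k\le\eps(k+1)$. Summing gives
\[
\tau_k\le\frac4\eps\log(8+4\eps k).
\]
If $\eps\sqrt\kappa\ge C\ge1$ and $k\le\eps^{-1}\exp(c\eps\sqrt\kappa)$, then
\[
\tau_k\le4\sqrt\kappa\Bigl(c+\frac{\log12}C\Bigr),\qquad k\le\sqrt\kappa\,e^{c\sqrt\kappa}.
\]
Recall that $m\ge\sqrt\kappa/2-1$. The hypothesis of Lemma~\ref{lem:prop} therefore holds when $c$ is small and $C$ is large. \qed

\paragraph{Proof of (d).}
Take $N=\lceil\kappa\rceil+1$, and extend $a$ to an orthonormal basis $a,a_0,a_1,\dots$ of $\R^N$. Let $z_j=\pm a_j$ with independent fair signs. By \eqref{eq:noisy}, both $r_j$ and $s_{j-1}$ are orthogonal to $a_j$. So this choice is admissible, and the noise is unbiased.

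Put $F_j=H_j^2\,r_j^\top r_{j+1}$ and $F_{-1}=0$. The second recurrence in \eqref{eq:noisy} gives
\[
F_j=H_j^2R_j^2-r_j^\top As_j=H_j^2R_{j+1}^2+r_{j+1}^\top As_j .
\]
Substitute the first recurrence into the middle expression, and use $Az_j=z_j$. The result is
\[
F_j=H_{j-1}^2R_j^2+r_j^\top As_{j-1}+\eps^2=F_{j-1}+\eps^2 .
\]
Thus no residual vanishes, and $\omega_j\ge F_j=(j+1)\eps^2$. For $k\le c\eps^2\kappa$ we obtain $\tau_k\le2\sqrt k/\eps\le2\sqrt{c\kappa}$. Lemma~\ref{lem:prop} applies when $c$ is small and $\kappa$ is large. \qed

\section{Conclusion, limitations, and future work}

A Lanczos or PCG run on changing matrices lifts to an exact run on a static problem, at a cost bounded by the path length of the matrices. This gives the optimal radius in Greenbaum's theorem and the optimal exponents for the preconditioner noise that PCG tolerates.

The results have several limits. The static model is an analytical device of order $n(k+1)$, and it depends on the run. Theorem~\ref{thm:pcg} allows inexact products but assumes exact inner products and updates, so we cover full floating-point error only for Lanczos. When $A_j$ varies, \eqref{eq:minmax} concerns the updated residual, which can differ from the true one. The lower bounds use noise adapted to the run and make no claim about a particular rounding mode.

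It remains open to remove the logarithms for unbiased noise. Flexible conjugate gradients and block recurrences are natural next cases.

\begin{thebibliography}{99}\small
\bibitem{CT} T.~Chen and T.~Trogdon. Stability of the Lanczos algorithm on matrices with regular spectral distributions. \emph{Linear Algebra Appl.} 682, 2024.
\bibitem{CoT} J.~M. Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.} 34, 1973.
\bibitem{DK} C.~Davis and W.~M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.} 7, 1970.
\bibitem{DGK} V.~Druskin, A.~Greenbaum and L.~Knizhnerman. Using nonorthogonal Lanczos vectors in the computation of matrix functions. \emph{SIAM J. Sci. Comput.} 19, 1998.
\bibitem{GO} G.~H. Golub and M.~L. Overton. The convergence of inexact Chebyshev and Richardson iterative methods for solving linear systems. \emph{Numer. Math.} 53, 1988.
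\bibitem{GY} G.~H. Golub and Q.~Ye. Inexact preconditioned conjugate gradient method with inner-outer iteration. \emph{SIAM J. Sci. Comput.} 21, 1999.
\bibitem{G89} A.~Greenbaum. Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. \emph{Linear Algebra Appl.} 113, 1989.
\bibitem{G97} A.~Greenbaum. \emph{Iterative Methods for Solving Linear Systems}. SIAM, 1997.
\bibitem{GS92} A.~Greenbaum and Z.~Strako\v s. Predicting the behavior of finite precision Lanczos and conjugate gradient computations. \emph{SIAM J. Matrix Anal. Appl.} 13, 1992.
\bibitem{KL} A.~V. Knyazev and I.~Lashuk. Steepest descent and conjugate gradient methods with variable preconditioning. \emph{SIAM J. Matrix Anal. Appl.} 29, 2007.
\bibitem{MS06} G.~Meurant and Z.~Strako\v s. The Lanczos and conjugate gradient algorithms in finite precision arithmetic. \emph{Acta Numerica} 15, 2006.
\bibitem{MV} J.~Moser and A.~P. Veselov. Discrete versions of some classical integrable systems and factorization of matrix polynomials. \emph{Comm. Math. Phys.} 139, 1991.
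\bibitem{MMS} C.~Musco, C.~Musco and A.~Sidford. Stability of the Lanczos method for matrix function approximation. \emph{SODA}, 2018.
\bibitem{Notay} Y.~Notay. Flexible conjugate gradients. \emph{SIAM J. Sci. Comput.} 22, 2000.
\bibitem{P76} C.~C. Paige. Error analysis of the Lanczos algorithm for tridiagonalizing a symmetric matrix. \emph{J. Inst. Math. Appl.} 18, 1976.
\bibitem{P80} C.~C. Paige. Accuracy and effectiveness of the Lanczos algorithm for the symmetric eigenproblem. \emph{Linear Algebra Appl.} 34, 1980.
\bibitem{P09} C.~C. Paige. A useful form of unitary matrix obtained from any sequence of unit 2-norm $n$-vectors. \emph{SIAM J. Matrix Anal. Appl.} 31, 2009.
\bibitem{P10} C.~C. Paige. An augmented stability result for the Lanczos Hermitian matrix tridiagonalization process. \emph{SIAM J. Matrix Anal. Appl.} 31, 2010.
\bibitem{SS} V.~Simoncini and D.~B. Szyld. Theory of inexact Krylov subspace methods and applications to scientific computing. \emph{SIAM J. Sci. Comput.} 25, 2003.
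\bibitem{TV} P.~Tran and N.~K. Vishnoi. Perturbation bounds for low-rank inverse approximations under noise. arXiv:2510.25571, 2025.
\bibitem{Tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{Vai} P.~P. Vaidyanathan. \emph{Multirate Systems and Filter Banks}. Prentice Hall, 1993.
\end{thebibliography}

\appendix

\section{Application: Low-rank inverses under time-varying noise}\label{app:lowrank}

Let $A$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. Fix $1\le p<n$ with $\delta=\lambda_{n-p}-\lambda_{n-p+1}>0$. We first consider computing $A_p^{-1}q_0$ by a noisy Lanczos run. Put $Q_k=[q_0,\dots,q_{k-1}]$.

\begin{corollary}
Suppose the run has a static model with $\|\hA-I\otimes A\|\le\eta\le\frac14\min\{\lambda_n,\delta\}$. Let $h$ be continuous on $[\lambda_n-\eta,\lambda_1+\eta]$, with $h(\lambda)=1/\lambda$ for $\lambda\le\lambda_{n-p+1}+\eta$ and $h(\lambda)=0$ for $\lambda\ge\lambda_{n-p}-\eta$. Then
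\[
\|Q_kh(T_k)e_1-A_p^{-1}q_0\|\le\sqrt{k+1}\,\Bigl(\frac{4\eta}{\lambda_n^2}+\frac{5\eta}{\lambda_{n-p}\delta}+2\min_{\deg P<k}\|h-P\|_\infty\Bigr).
\]
\end{corollary}

\begin{proof}
By Weyl's inequality, $h(\hA)$ is the best approximation of $\hA^{-1}$ of rank $p(k+1)$. Theorem~\ref{thm:tv}, applied to $I\otimes A$, bounds $\|h(\hA)-I\otimes A_p^{-1}\|$ by the first two terms in parentheses. Let $V=[v_0,\dots,v_{k-1}]$. For $\deg P<k$ we have $VP(T_k)e_1=P(\hA)v_0$. Hence $\|Vh(T_k)e_1-h(\hA)v_0\|\le2\|h-P\|_\infty$. Finally, apply the map $\bsum$, which has norm $\sqrt{k+1}$.
\end{proof}

Next, suppose that the preconditioner considered in \cite{TV} is rebuilt at every step from a new symmetric observation $\tilde A_j$:
\[
M_j=(\tilde A_j^{-1})_p+\lambda_{n-p}^{-1}(I-\Pi_j).
\]
Here $\Pi_j$ is the orthogonal projection onto the range of $(\tilde A_j^{-1})_p$.

\begin{corollary}
Let $\|\tilde A_j-A\|\le\nu\le\frac14\min\{\lambda_n,\delta\}$ for all $j$, and let $k=\lceil\sqrt{\lambda_1/\lambda_{n-p}}\,\log(2/\theta)\rceil$. If
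\[
\frac{4\nu\lambda_{n-p}}{\lambda_n^2}+\frac{7\nu}\delta\le\frac1{4k},
\]
then PCG for $Ax=b$ with the preconditioners $M_j$ has $\mathrm{err}_k\le\theta$.
\end{corollary}

\begin{proof}
Let $M$ and $\Pi$ be the noiseless versions of $M_j$ and $\Pi_j$. Then $M\succeq\lambda_{n-p}^{-1}I$ and $\spec(MA)\subset[1,\lambda_1/\lambda_{n-p}]$. The Davis--Kahan theorem \cite{DK} gives $\|\Pi_j-\Pi\|\le\nu/(\delta-\nu)\le2\nu/\delta$. With Theorem~\ref{thm:tv}, this yields $\lambda_{n-p}\|M_j-M\|\le1/(4k)$. Now apply Theorem~\ref{thm:threshold}(a).
\end{proof}

\section{Example showing that the Lanczos bounds are optimal}\label{app:example}

\begin{proof}[Proof of Theorem~\ref{thm:lanczos}(c)]
Take
\[
A=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad q_0=e_1,\qquad A_j=(1+\eps\chi_j)A,\qquad \chi_j\in\{-1,1\}.
\]
Up to sign, the vectors $q_j$ alternate between $e_1$ and $e_2$. We have $\alpha_j=0$ and $\beta_j=|b_j|$, where $b_{-1}=0$ and $b_j=1+\eps\chi_j-b_{j-1}$. With $Z_j=\sum_{i=0}^j(-1)^i\chi_i$, this gives
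\[
b_j=1+\eps Z_j\quad(j\text{ even}),\qquad b_j=-\eps Z_j\quad(j\text{ odd}).
\]

First let $\chi_i=(-1)^i$, so that $Z_j=j+1$. Put $\ell=\lceil\sqrt k/2\rceil\le k/2$, and let $j_0$ be the even member of $\{k-2\ell-1,k-2\ell\}$. Test $T_k$ on the indicator vector of $\{j_0,\dots,j_0+2\ell-1\}$. This gives
\[
\lambda_{\max}(T_k)\ge\frac1\ell\sum_{j=j_0}^{j_0+2\ell-2}\beta_j
\ge1+\Bigl(2-\frac1\ell\Bigr)(k-2\ell)\eps\ge1+(2k-4\sqrt k-2)\eps .
\]

Now let the $\chi_i$ be independent fair signs, and let $j$ be the largest even integer at most $k-2$. Then $\lambda_{\max}(T_k)\ge\beta_j\ge1+\eps Z_j$. The variable $Z_j$ is a sum of at least $k/3$ independent signs. By symmetry and the Paley--Zygmund inequality, $Z_j\ge c\sqrt k$ with probability at least $c$.
\end{proof}

\section{Known results used in the proofs}

\begin{theorem}[\bf Exact PCG \cite{G97}]\label{thm:cg}
For fixed PD matrices $A$ and $M$, the residuals of \eqref{eq:pcg} satisfy
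\[
\|r_k\|_{A^{-1}}\le\|r_0\|_{A^{-1}}\min_{\deg P\le k,\ P(0)=1}\ \max_{\lambda\in\spec(MA)}|P(\lambda)| .
\]
If $\lambda_{\max}(MA)/\lambda_{\min}(MA)\le\kappa$, the minimum is at most $2e^{-2k/\sqrt\kappa}$.
\end{theorem}

\begin{theorem}[\bf Matrix Azuma inequality \cite{Tropp}]\label{thm:azuma}
Let $X_0,\dots,X_{k-1}$ be symmetric martingale differences of order $N$ with $\|X_j\|\le a$. Then, for $t\ge0$,
\[
\Pr\Bigl(\Bigl\|\sum_{j<k}X_j\Bigr\|\ge t\Bigr)\le2N\exp\Bigl(-\frac{t^2}{8ka^2}\Bigr).
\]
\end{theorem}

\begin{theorem}[\bf Static low-rank inverse bound \cite{TV}]\label{thm:tv}
In the notation of Appendix~\ref{app:lowrank}, if $E$ is symmetric and $4\|E\|\le\min\{\lambda_n,\delta\}$, then
\[
\|((A+E)^{-1})_p-A_p^{-1}\|\le\frac{4\|E\|}{\lambda_n^2}+\frac{5\|E\|}{\lambda_{n-p}\delta}.
\]
\end{theorem}

\end{document}
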